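# Identification, up to linear symmetry, of a generic Ornstein-Uhlenbeck process generating a stochastic graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $Y$ be a graph process whose edges indicate whether a stationary, non-degenerate Ornstein-Uhlenbeck process $X$ in $\mathbb R^d$, $d\ge2$, lies in certain measurable sets. We assume that one cell of the partition generated by the sets has positive measure and avoids arbitrarily large balls. No boundary regularity is needed, and the graph may have a single edge. We prove that among generic parameters, which form a set of full measure, the law of $Y$ determines $d$. Up to a linear map, it also determines the sets and the law of the part of $X$ on which they depend. When the sets are known and their group of linear symmetries is discrete, almost every pair of drift and diffusion matrices can be estimated up to that group from high-frequency data, with asymptotically Gaussian errors at the square-root rate in the time horizon. An example shows that "almost every" cannot be replaced by "every".

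**Keywords:** stochastic graph process, identifiability, binary observations, hidden diffusion, scenery reconstruction.

**MSC 2020:** 62M05; 60J60; 62F12; 05C80.

## 1 Introduction

### 1.1 Statement of the problem

Let $X$ be the stationary solution in $\mathbb R^d$ of
$$dX_t=-AX_t\,dt+\Sigma\,dW_t. \tag{1.1}$$
Given finitely many measurable sets $S^{ij}\subset\mathbb R^d$, Gobet and Matulewicz [GM17] introduced the graph process
$$Y^{ij}_t=\mathbb 1_{X_t\in S^{ij}}$$
and asked whether $\theta=(A,Q)$, where $Q=\Sigma\Sigma^*$, can be estimated from $Y$. They showed that it can when $A$ is diagonal and the sets are $d(d+1)/2$ suitably chosen half-spaces and quadrants.

We study their question for a full matrix $A$ and for sets that the statistician does not choose, and may not know. There is one evident obstruction. For $T\in GL_d(\mathbb R)$, the process $TX$ has parameter
$$T\cdot\theta=(TAT^{-1},\,TQT^*),$$
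and with the sets $TS^{ij}$ it generates the same graph. So if the sets are known, $\theta$ is at best determined up to the group
$$G=\{T\in GL_d(\mathbb R):\ TS^{ij}=S^{ij}\text{ up to a null set, for all }i,j\}.$$
Our aim is to show that, for generic parameters and under a mild condition at infinity, symmetry is the only obstruction.

### 1.2 An application in systemic risk modeling

As in the motivation of [GM17], let $X^i$ be the centered reserve of bank $i$, so that $A$ describes the lending network. Suppose that the regulator sees only the alarm
$$Y_t=\mathbb 1_{\min_iX^i_t\le-1}.$$
The alarm does not say which bank is in difficulty, nor how many are. A linear symmetry must permute the facets of $\{x:x^i>-1\text{ for all }i\}$, so $G$ consists of the permutation matrices. Our results show that, for almost every $\theta$, this single bit determines all the entries of $A$ and $Q$, up to relabelling the banks.

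### 1.3 Summary of results

Throughout, $d\ge2$ and Assumptions **(H)** and **(B)** of Section 1.5 are in force. Assumption **(B)** holds, for instance, when one non-trivial edge set is bounded, convex or semi-algebraic.

- **Unknown sets** (Theorem 2.2). Two generic models with the same law have the same dimension. They are linearly isomorphic once the directions on which the sets do not depend are factored out. For given sets, almost every parameter is generic.
- **Known sets** (Theorem 3.2). If $G$ is discrete, then for almost every $\theta$ the parameters with the same law as $\theta$, generic or not, are exactly those in $G\cdot\theta$. Almost every parameter is identifiable if and only if $G\subset\{\pm\mathrm{Id}\}$.
- **Estimation** (Theorem 3.3). Let $G$ be discrete and let $Y$ be observed at times $(k\Delta_n)_{k\le n}$, with $\Delta_n\to0$ and $n\Delta_n\to\infty$. On a compact parameter set with null boundary, finitely many counting statistics give an estimator that is asymptotically normal modulo $G$, at rate $\sqrt{n\Delta_n}$, for almost every $\theta$.
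- **Sharpness** (Proposition 4.1). There is a graph with finite $G$ for which two parameters in different orbits have the same law.

We do not bound the number of statistics or the asymptotic variance. Drifts with repeated eigenvalues are not generic. Whether **(B)** can be removed, so as to include periodic sets for example, remains open.

### 1.4 Related work

Inference from the crossings of a scalar diffusion, or from its values outside a hidden region, is studied in [Flo91, IUY09]. For half-spaces, covariances can be found by inverting bivariate orthant probabilities, which is classical [Bri68]. Grünbaum [Grü72] and Cambanis and Masry [CM78] study the recovery of the covariance of a Gaussian process seen through a known nonlinearity. Recent identifiability results for latent Ornstein-Uhlenbeck dynamics [WWL+26] allow an unknown observation map, but assume that it is a diffeomorphism.

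Two results on unknown, non-injective observations are closest to ours. Gross [Gro20] reconstructs subsets of a torus from their indicator along a known process, such as a Brownian motion whose drift has rationally independent coordinates. Like him, we use rational independence to separate frequencies. Assaad [Ass26] recovers Wiener chaos tensors, up to an orthogonal map, from the law of a scalar process built on a fixed smooth covariance kernel. In both works the time dynamics are given. Here they are unknown and in general non-reversible.

For finite hidden Markov chains, generic identifiability is well understood [AMR09], and equal laws lead to similar matrices [Gil59]. The same reasoning gives us an infinite diagonal similarity between two models. The difficulty is to show that this similarity, which may be unbounded, comes from a map of $\mathbb R^d$. Our main tool, Theorem 2.1, shows that it also intertwines two quadratic forms.

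The proof of that theorem borrows three ideas. Reading distances from domains of influence comes from the boundary control method [Bel07]. Our convex exhaustion is a Busemann-type construction, as in [CG72]. The differentiation of spherical means is the device of Helgason's support theorem [Hel99].

**Organisation of the paper.** Section 2 treats unknown sets. Section 3 introduces the statistics and treats known sets. Section 4 gives the exceptional example. The appendices contain the proof that generic parameters have full measure and the proof of Theorem 2.1.

### 1.5 Notations and assumptions

#### 1.5.1 Notations

The symbol $^*$ is transposition without conjugation, and $x\cdot y=x^*y$, also for complex vectors. The standard Gaussian measure on $\mathbb R^d$ is $\gamma$, and $\gamma(\varphi)=\int\varphi\,d\gamma$. Functions are identified with multiplication operators on the complex space $L^2(\gamma)$. The orthogonal projection on the Hermite polynomials of degree $k$ is $J_k$, and
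$$N=\sum_kkJ_k=-\nabla^2+x\cdot\nabla .$$
A multi-index $\alpha\in\mathbb N^d$ is even or odd according to the parity of $|\alpha|=\sum\alpha_i$. The unit multi-indices are $\varepsilon_1,\dots,\varepsilon_d$.

Lebesgue measure is written $|S|$. If $|S|>0$, the essential distance to $S$ is the $1$-Lipschitz function
$$\rho_S(x)=\sup\{r\ge0:\ |S\cap B(x,r)|=0\}.$$

#### 1.5.2 The model and standing assumptions

We write $Y_t=f(X_t)$, where $f$ is a measurable map from $\mathbb R^d$ to a finite set $\mathcal Y$ of graphs. The sets $f^{-1}(y)$ are the *cells*. A *model* is a pair $(\theta,f)$, and its *law* is the family of finite-dimensional distributions of $Y$.

**(H)** The eigenvalues of $A$ have positive real parts, and $Q$ is positive definite.

**(B)** Some cell $S$ has positive measure, and $\rho_S$ is unbounded.

The parameters satisfying **(H)** form a connected open set $\Theta$. Assumption **(B)** holds whenever an edge set, or its complement, has positive measure and avoids arbitrarily large balls. For each $f$ we fix one cell $S$ as in **(B)**, choosing a bounded one if possible.

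A vector $v$ is *invisible* if $f(\cdot+sv)=f$ a.e. for every $s\in\mathbb R$. These vectors form a subspace $I_f$, and $f$ factors a.e. through a map $\bar f$ on $\mathbb R^d/I_f$. We write $\bar X$ for the image of $X$ in this quotient.

The stationary covariance $V$ solves $AV+VA^*=Q$, and $\mathrm{Cov}(X_t,X_0)=e^{-tA}V$ for $t\ge0$. We *normalize* a model by replacing $X$ with $V^{-1/2}X$ and $f$ with $f\circ V^{1/2}$. This preserves the law. Afterwards $V=\mathrm{Id}$ and $A+A^*=Q$, so that $\|e^{-tA}\|\le e^{-ct}$ for some $c>0$.

For a normalized model, let $d_k$ be the distance to the open set $\{\rho_S>k\}$, $k\in\mathbb N$, and put
$$b=\limsup_{k\to\infty}\big(\gamma(d_k)-d_k\big),\qquad \bar b(x)=\max\big(b(x),b(-x)\big). \tag{1.2}$$
By Lemma A.1, the vectors $v$ such that $\bar b$ is bounded on $\mathbb Rv$ form a proper subspace. Let $\pi\ne0$ be the orthogonal projection on its orthogonal complement.

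**Definition 1.1.** *A model satisfying **(H)** and **(B)** is generic if, after normalization:*

- **(G1)** *the eigenvalues $\lambda_1,\dots,\lambda_d$ of $A$ are linearly independent over $\mathbb Q$;*
- **(G2)** *with $A=R\,\mathrm{diag}(\lambda)R^{-1}$ and $L=(R^{-1})^*$, the matrices $R^*\pi R$ and $L^*\pi L$ have no zero entry.*

For each $f$, almost every $\theta$ is generic (Lemma A.2). If $S$ is bounded, then $\pi=\mathrm{Id}$ and the definition involves only $\theta$.

## 2 Rigidity of generic models

In the proofs of this section all models are normalized.

### 2.1 Preliminary tools

Let $f,f':\mathbb R^d\to\mathcal Y$ be measurable. Let $\mathcal M$ be the von Neumann algebra on $L^2(\gamma)\oplus L^2(\gamma)$ generated by the operators
$$J_k\oplus J_k\quad(k\ge0),\qquad (g\circ f)\oplus(g\circ f')\quad(g:\mathcal Y\to\mathbb R).$$
It is the weak closure of the algebra that they generate, and all its elements have the form $a\oplus a'$.

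**Theorem 2.1** (Hidden quadratic form). *Assume that $f$ satisfies **(B)**, with projection $\pi$, and that $\gamma(a1)=\gamma(a'1)$ for all $a\oplus a'\in\mathcal M$. Then there is an orthogonal projection $\pi'$ such that*
$$g(|\pi x|^2)\oplus g(|\pi'x|^2)\in\mathcal M\quad\text{for every bounded Borel function }g.$$

The proof is in Appendix C. To use the theorem we need the eigenfunctions of the transition semigroup $(P_t)$ of $X$.

Put $w_a(x)=\exp(a\cdot x-a\cdot a/2)$ for $a\in\mathbb C^d$. Then $w_aw_b=e^{a\cdot b}w_{a+b}$ and $P_tw_a=w_{e^{-tA^*}a}$. Thus $P_t$ acts on the range of $J_k$ as the $k$-th symmetric tensor power of $e^{-tA^*}$ (see [Jan97, Chapter 4]), and
$$\|P_tJ_k\|\le e^{-ckt}. \tag{2.1}$$

Assume **(G1)** and define polynomials $e_\alpha,\tilde e_\alpha$ by
$$w_{Lv}=\sum_\alpha e_\alpha\frac{v^\alpha}{\alpha!},\qquad w_{Ru}=\sum_\alpha\tilde e_\alpha u^\alpha .$$
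Their leading terms are $(L^*x)^\alpha$ and $(R^*x)^\alpha/\alpha!$. They satisfy $\gamma(\tilde e_\alpha e_\beta)=\delta_{\alpha\beta}$ and $P_te_\alpha=e^{-t\alpha\cdot\lambda}e_\alpha$. Set
$$\Pi_\alpha h=\gamma(\tilde e_\alpha h)\,e_\alpha,\qquad \varphi_{\alpha\beta}=\gamma(\tilde e_\alpha\varphi e_\beta),$$
so that $J_k=\sum_{|\alpha|=k}\Pi_\alpha$. The numbers $\alpha\cdot\lambda$ are distinct. We put $\Pi(z)=\Pi_\alpha$ if $z=\alpha\cdot\lambda$, and $\Pi(z)=0$ for all other $z\in\mathbb C$.

**Lemma 2.1.** *Among models of any dimension satisfying **(G1)**, the law determines the numbers*
$$\gamma\big(\varphi^0\,\Pi(z_1)\,\varphi^1\cdots\Pi(z_k)\,\varphi^k\big),\qquad \varphi^j=g_j\circ f,\quad z_j\in\mathbb C. \tag{2.2}$$

*Proof.* By the Markov property, the law gives $\gamma(\varphi^0P_{t_1}\varphi^1\cdots P_{t_k}\varphi^k)$. By (2.1), for every $K$,
$$P_t=\sum_{|\alpha|<K}e^{-t\alpha\cdot\lambda}\,\Pi_\alpha+O(e^{-cKt})$$
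in operator norm. If a finite sum $\sum_zc_ze^{-tz}$ is $O(e^{-Ct})$ as $t\to\infty$, then $c_z=0$ whenever $\mathrm{Re}\,z<C$. The coefficients of such expansions are therefore unique, and we extract them in $t_1,\dots,t_k$ in turn. $\square$

### 2.2 Recovery of the spectrum

Call $z$ *observed* if it is one of the $z_j$ in some non-zero number (2.2). Let $\Gamma$ be the set of $\alpha$ such that $\alpha\cdot\lambda$ is observed.

Call two models *matched* if the first is generic and they have the same law, the same dimension and the same eigenvalues $\lambda_1,\dots,\lambda_d$. Primes refer to the second model. A generic model is matched with itself.

**Lemma 2.2.** *For matched models there is an orthogonal projection $\pi'$ with the following property. Put $q=|\pi x|^2$ and $q'=|\pi'x|^2$. If each pair $(\varphi^j,\varphi'^j)$ is either $(q,q')$ or of the form $(g\circ f,g\circ f')$, then*
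$$\varphi^0_{0\alpha_1}\varphi^1_{\alpha_1\alpha_2}\cdots\varphi^k_{\alpha_k0}=\varphi'^0_{0\alpha_1}\varphi'^1_{\alpha_1\alpha_2}\cdots\varphi'^k_{\alpha_k0}. \tag{2.3}$$
*Both sides vanish unless all the $\alpha_j$ lie in $\Gamma$.*

*Proof.* Consider the identity
$$\gamma(a_0\Pi_{\alpha_1}a_1\cdots\Pi_{\alpha_k}a_k1)=\gamma(a_0'\Pi'_{\alpha_1}a_1'\cdots\Pi'_{\alpha_k}a_k'1). \tag{2.4}$$
Suppose first that each $a_j\oplus a_j'$ is a product of generators of $\mathcal M$. Expanding each $J_l$ as a sum of the $\Pi_\alpha$, we obtain (2.4) from Lemma 2.1. Both sides vanish if some $\alpha_j\notin\Gamma$.

Each side is linear and weakly continuous in each $a_j\oplus a'_j$ separately. Both conclusions therefore extend to all elements of $\mathcal M$, one variable at a time.

The case $k=0$ is the hypothesis of Theorem 2.1, which provides $\pi'$. For multiplication operators, (2.4) reads (2.3). To include $(q,q')$, use $(q\wedge s,q'\wedge s)$ and let $s\to\infty$. $\square$

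We call the left side of (2.3) a *cycle through* $\alpha_1,\dots,\alpha_k$.

**Proposition 2.1.** *For a generic model, $\Gamma$ is the set of even multi-indices if $f$ is a.e. even, and $\Gamma=\mathbb N^d$ otherwise. Two generic models with the same law are matched.*

*Proof.* Since $x=RL^*x$, we have $q=\sum_{i,j}(R^*\pi R)_{ij}(L^*x)_i(L^*x)_j$. The leading term of $qe_\alpha$ gives
$$q_{\alpha+\varepsilon_i+\varepsilon_j,\,\alpha}=(2-\delta_{ij})(R^*\pi R)_{ij}. \tag{2.5}$$
Likewise, the leading term of $q\tilde e_\alpha$ shows that $q_{\alpha,\,\alpha+\varepsilon_i+\varepsilon_j}$ is a positive multiple of $(L^*\pi L)_{ij}$. By **(G2)**, none of these numbers vanishes.

A non-zero cycle through $\alpha$ can thus be lengthened by a detour to $\alpha\pm(\varepsilon_i+\varepsilon_j)$ and back, provided this index is in $\mathbb N^d$. By Lemma 2.2, applied to two copies of the model, $\Gamma$ is stable under these moves. The moves connect any two multi-indices of the same parity, and $0\in\Gamma$. So $\Gamma$ is either the set of even indices or $\mathbb N^d$.

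Let $\varphi=g\circ f$. If $f$ is even, then $\varphi_{\alpha\beta}=0$ for indices of opposite parities, and $\Gamma$ has no odd index. Conversely, if $\Gamma$ has no odd index, then $\|J_k\varphi\|^2=\sum_{|\alpha|=k}\varphi_{0\alpha}\varphi_{\alpha0}=0$ for odd $k$, and $f$ is even.

By Lemma 2.1, the law determines the observed set. This set spans a $\mathbb Q$-vector space of dimension $d$, in which it generates a cone with extreme rays $\mathbb Q_+\lambda_i$. Let $\mu_i$ be the first non-zero observed point on the $i$-th ray. If $\Gamma=\mathbb N^d$, then $\mu_i=\lambda_i$ and every observed point is a sum of the $\mu_i$. Otherwise $\mu_i=2\lambda_i$, and the observed point $\lambda_1+\lambda_2$ is not such a sum. Hence the law determines $d$ and the $\lambda_i$. $\square$

### 2.3 Recovery of the model

**Theorem 2.2.** *Let $(\theta,f)$ be a generic model in dimension $d\ge2$. Let $(\theta',f')$ be a second model satisfying **(H)**, in dimension $d'$. Assume either that it is generic, or that $d'=d$ and $A'$ has the same eigenvalues as $A$.*

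*The two models have the same law if and only if there is a linear isomorphism $T:\mathbb R^d/I_f\to\mathbb R^{d'}/I_{f'}$ such that*
$$\bar f=\bar f'\circ T\ \text{ a.e.},\qquad (T\bar X_t)_{t\ge0}\overset{d}{=}(\bar X'_t)_{t\ge0}.$$
*In that case $d'=d$. If moreover $I_f=\{0\}$, then $T\in GL_d(\mathbb R)$ and $\theta'=T\cdot\theta$.*

*Proof.* The condition is clearly sufficient. Suppose that the laws agree. By assumption or by Proposition 2.1, the models are matched.

*Step 1: a diagonal similarity.* For $\alpha\in\Gamma$, choose a non-zero cycle through $\alpha$. Cut it at $\alpha$ into a left factor $\sigma_\alpha$ and a right factor $\tau_\alpha$, taking $\sigma_0=\tau_0=1$. By (2.3), $\sigma_\alpha\tau_\alpha=\sigma'_\alpha\tau'_\alpha\ne0$. Put $\kappa_\alpha=\tau'_\alpha/\tau_\alpha=\sigma_\alpha/\sigma'_\alpha$.

Applying (2.3) to $\sigma_\alpha\varphi_{\alpha\beta}\tau_\beta$ gives, for every pair in Lemma 2.2,
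$$\varphi'_{\alpha\beta}=\kappa_\alpha\,\varphi_{\alpha\beta}\,\kappa_\beta^{-1},\qquad\alpha,\beta\in\Gamma. \tag{2.6}$$
Take $\varphi=q$. Formula (2.5) holds in both models, and its right side does not depend on $\alpha$. Therefore
$$\kappa_{\alpha+\varepsilon_i+\varepsilon_j}=c_{ij}\kappa_\alpha,\qquad c_{ij}=\frac{(R'^*\pi'R')_{ij}}{(R^*\pi R)_{ij}}\ne0 .$$
Computing $\kappa_{2\varepsilon_1+\varepsilon_i+\varepsilon_j}$ in two ways gives $c_{11}c_{ij}=c_{1i}c_{1j}$. So $c_{ij}=s_is_j$ for some non-zero complex numbers $s_i$.

Divide the $i$-th column of $R'$ by $s_i$ and recompute $\kappa$. Now
$$R'^*\pi'R'=R^*\pi R. \tag{2.7}$$
Hence $\kappa=1$ on even indices. If $\Gamma=\mathbb N^d$, then $\kappa$ equals a constant $\kappa_o$ on odd indices.

*Step 2: generating functions.* For $\varphi=g\circ f$, define the entire functions $F(a)=\gamma(\varphi w_a)$ and $\Phi(u)=F(Ru)$. Let $C=R^{-1}L=L^*L$, a symmetric matrix. Then
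$$M(u,v):=\sum_{\alpha,\beta}\varphi_{\alpha\beta}u^\alpha\frac{v^\beta}{\beta!}=e^{u\cdot v}F(Ru+Lv)=e^{u\cdot v}\Phi(u+Cv).$$
We claim that $M=M'$, possibly after replacing $R'$ by $-R'$. It suffices to prove
$$\Phi'=\Phi,\qquad (C-C')\nabla\Phi=0. \tag{2.8}$$

*Suppose that $\Gamma=\mathbb N^d$.* Split $\Phi=\Phi_e+\Phi_o$ into even and odd parts. The case $\beta=0$ of (2.6) gives $\Phi'=\Phi_e+\kappa_o\Phi_o$. The case $|\beta|=1$ then gives
$$(u+C'\nabla)\Phi_e=(u+C\nabla)\Phi_e,\qquad \kappa_o^2\,(u+C'\nabla)\Phi_o=(u+C\nabla)\Phi_o. \tag{2.9}$$
If $\kappa_o^2\ne1$, then $(u+C''\nabla)\Phi_o=0$ for a symmetric matrix $C''$. This forces $\Phi_o=0$. Indeed, if $C''v=0$ with $v\ne0$, then $(u\cdot v)\Phi_o=0$. If $C''$ is invertible, then $\Phi_o(u)=\Phi_o(0)\exp(-u\cdot C''^{-1}u/2)=0$.

But $f$ is not even, so $\Phi_o\ne0$ for some $g$. Hence $\kappa_o=\pm1$. Changing the sign of $R'$ preserves (2.7) and changes the sign of $\kappa_o$, so we may take $\kappa_o=1$. Then (2.8) follows from (2.9).

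*Suppose that $\Gamma$ consists of the even indices.* Then $f$ is even. So is $f'$, since $\|J_k\varphi'\|=\|J_k\varphi\|$ by (2.3). Entries with indices of opposite parities vanish in both models, so (2.6) says that $M-M'$ is odd in $v$. Taking $v=0$ gives $\Phi'=\Phi$.

Fix $v$ and introduce the following operators in the variable $u$:
$$\delta=\tfrac12\big((C-C')v\big)\cdot\nabla,\qquad \xi=u\cdot v+\tfrac12\big((C+C')v\big)\cdot\nabla .$$
Their commutator $[\delta,\xi]$ is the scalar $\omega=\frac12v\cdot(C-C')v$. As formal power series in $s$,
$$(M-M')(u,sv)=2\,e^{-s^2v\cdot(C+C')v/4}\;e^{s\xi}\sinh(s\delta)\,\Phi .$$
The even part in $s$ vanishes, so $\sinh(s\xi)\sinh(s\delta)\Phi=0$. The terms in $s^2$ and $s^4$ give
$$\xi\delta\Phi=0,\qquad\xi\delta^3\Phi=0.$$
Applying $\delta^2$ to the first equation and using the second gives $\omega\delta^2\Phi=0$. Applying $\delta$ to the first gives $\xi\delta^2\Phi+\omega\delta\Phi=0$. Thus $\delta\Phi=0$ whenever $\omega\ne0$. If $C\ne C'$, such $v$ are dense, and (2.8) follows by continuity. If $C=C'$, there is nothing more to prove.

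*Step 3: the linear map.* Let $U=R'R^{-1}$, so that $UA=A'U$. The identity $M=M'$ becomes
$$F(a+b)=F'\big(Ua+(U^{-1})^*b\big),\qquad a,b\in\mathbb C^d. \tag{2.10}$$

By (2.7), $U^*\pi'U=\pi$. The complex conjugate $\bar U$ satisfies this equation too, and also $\bar UA=A'\bar U$. Since the eigenvalues are distinct, $\bar UR=UR\,\mathrm{diag}(t)$ for some $t\in\mathbb C^d$. Hence $t_it_j(R^*\pi R)_{ij}=(R^*\pi R)_{ij}$, and **(G2)** gives $t_it_j=1$ for all $i,j$. So $\bar U=\pm U$: the matrix $U$ is real or purely imaginary.

Let $p,p'$ be the orthogonal projections on $I_f^\perp,I_{f'}^\perp$, and choose versions with $f=f\circ p$ and $f'=f'\circ p'$. For real $a$ we have $F(a)=\gamma(\varphi(\cdot+a))$. This transform is real and determines $\varphi$. Consequently, a complex vector $v$ satisfies $v\cdot\nabla F\equiv0$ for all $g$ if and only if $pv=0$. The same holds for $F'$ and $p'$.

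By (2.10), the linear maps
$$(a,b)\mapsto p(a+b),\qquad(a,b)\mapsto p'\big(Ua+(U^{-1})^*b\big)$$
therefore have the same kernel. Taking $b=-a$ shows that $T:=p'U$ equals $p'(U^{-1})^*$. Taking $b=0$ shows that $\ker T=\ker p$. The two expressions for $T$ give
$$Te^{-tA}T^*=p'Ue^{-tA}U^{-1}p'=p'e^{-tA'}p'.$$
At $t=0$ this reads $TT^*=p'\ne0$, which is impossible for a purely imaginary matrix. So $T$ is real. It maps $I_f^\perp$ isomorphically onto $I_{f'}^\perp$, and the Gaussian processes $TX$ and $p'X'$ have the same law.

Finally, for real $a$,
$$F(a)=F'(Ta)=\mathbb E\,\varphi'(p'X_0'+Ta)=\mathbb E\,\varphi'\big(T(X_0+a)\big).$$
Hence $\varphi=\varphi'\circ T$ a.e. for every $g$.

If $I_f=\{0\}$, then $T$ is injective, so $p'=\mathrm{Id}$ and $T=U$ is orthogonal. Then $A'=TAT^{-1}$ and $Q'=A'+A'^*=TQT^*$. Undoing the normalizations completes the proof. $\square$

A bounded set of positive measure has no invisible direction, so we obtain the following statement for a single edge.

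**Corollary 2.1.** *Let $S\subset\mathbb R^d$ and $S'\subset\mathbb R^{d'}$ be bounded sets of positive measure, with $d,d'\ge2$. Let $\theta,\theta'$ satisfy **(H)**, **(G1)** and **(G2)** with $\pi=\mathrm{Id}$. If $\mathbb 1_S(X)$ and $\mathbb 1_{S'}(X')$ have the same law, then $d=d'$, and for some $T\in GL_d(\mathbb R)$ we have $\theta'=T\cdot\theta$ and $S'=TS$ up to a null set.*

## 3 Pattern statistic

From now on $f$ is known. We observe $(Y_{k\Delta_n})_{0\le k\le n}$, with $\Delta_n\le1$, $\Delta_n\to0$ and $n\Delta_n\to\infty$.

A *pattern* is a list of rational times $0=t_0<\dots<t_k$ together with graphs $y_0,\dots,y_k$. Its probability is $\mathbb P_\theta(Y_{t_l}=y_l,\ 0\le l\le k)$. Enumerate the patterns and call their probabilities $m_1(\theta),m_2(\theta),\dots$

The Gaussian measure of a fixed set is a real-analytic function of a non-degenerate covariance matrix. So these probabilities are analytic in $\theta$ and the times jointly. By continuity and stationarity, they determine the law.

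**Definition 3.1.** *Fix the first $K$ patterns, let $\bar t$ be their largest time, and put $n'=n-\lceil\bar t/\Delta_n\rceil$. The pattern statistic $\hat m_n\in\mathbb R^K$ has, for each pattern, the entry*
$$\frac1{n'}\sum_{i=0}^{n'-1}\mathbb 1\big\{Y_{(i+\lfloor t_l/\Delta_n\rfloor)\Delta_n}=y_l,\ 0\le l\le k\big\}.$$

Put $m^{(n)}(\theta)=\mathbb E_\theta\hat m_n$ and $m=(m_1,\dots,m_K)$. By joint analyticity, $m^{(n)}\to m$ locally uniformly on $\Theta$, together with its derivatives.

### 3.1 Central limit theorem

**Theorem 3.1.** *For every measurable $f$ and every $\theta\in\Theta$, there is a covariance matrix $\Xi_\theta$ such that*
$$\sqrt{n\Delta_n}\,\big(\hat m_n-m^{(n)}(\theta)\big)\xrightarrow{d}\mathcal N(0,\Xi_\theta).$$

*Proof.* We compare with continuous time, as in [GM17]. By the Markov property and (2.1), two functionals of $X$ separated by a time gap $u$ have correlation at most $e^{-cu}$.

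Let $Z_s\in\{0,1\}^K$ indicate which patterns occur starting from time $s$. The sequence $\int_k^{k+1}Z_s\,ds$ is bounded and stationary, with summable strong mixing coefficients. The central limit theorem for such sequences [Ibr62] gives
$$t^{-1/2}\int_0^t\big(Z_s-m(\theta)\big)ds\xrightarrow{d}\mathcal N(0,\Xi_\theta).$$

Define $Z^{(n)}_s$ like $Z_s$, with $s$ and the $t_l$ rounded down to the grid. Then $\hat m_n$ is the average of $Z^{(n)}$ over $[0,n'\Delta_n]$, and each time has moved by at most $2\Delta_n$. Strong continuity of $P_u$ on $L^2$ gives $\mathbb P(Y_0\ne Y_u)\to0$ as $u\to0$. Hence
$$\eta_n:=\sup_s\mathbb E|Z_s^{(n)}-Z_s|^2\to0.$$
The difference $Z^{(n)}_s-Z_s$ depends only on $X$ over $[s-2,s+\bar t]$. By the correlation bound, its integral over $[0,n'\Delta_n]$ has variance $O(\eta_n\,n\Delta_n)$. After centering, this integral is therefore $o_{\mathbb P}(\sqrt{n\Delta_n})$. Since $n'/n\to1$, the result follows. $\square$

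**Remark 3.1.** One-time patterns are occupation times. Theorem 3.1 thus includes the multi-dimensional central limit theorem left open in Section 2.3 of the preprint of [GM17].

### 3.2 Application to parameter inference

The map $T\mapsto g\circ f\circ T$ is continuous into $L^1_{\rm loc}$, so $G$ is a closed subgroup of $GL_d(\mathbb R)$. It is countable if it is discrete, and uncountable otherwise.

**Theorem 3.2.** *Let $d\ge2$ and let $f$ satisfy **(B)**.*

1. *If $G$ is discrete, there is a null set $\mathcal Z\subset\Theta$ such that, for $\theta\notin\mathcal Z$ and every $\theta'\in\Theta$, the laws under $\theta$ and $\theta'$ agree if and only if $\theta'\in G\cdot\theta$.*
2. *If $G$ is not discrete, almost every $\theta$ shares its law with uncountably many parameters.*
3. *Almost every $\theta$ is determined by its law if and only if $G\subset\{\pm\mathrm{Id}\}$.*

*Proof.* Let $G$ be discrete. Then $I_f=\{0\}$, since an invisible $v\ne0$ would give the symmetries $\mathrm{Id}+svv^*$, $s>0$. By Theorem 2.2, generic parameters with the same law lie in one countable orbit. Let $\mathcal Z_0$ be the null set of non-generic parameters.

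Let $r$ be the largest number of functions $m_j$ whose differentials are independent at some point. Let $\Psi$ be such an $r$-tuple. Suppose that $r<\dim\Theta$, and complete $\Psi$ to coordinates $(\Psi,w)$ on a small box around that point. By maximality, no $m_j$ depends on $w$ there. By Fubini's theorem, some slice $\{\Psi=\text{const}\}$ contains uncountably many generic parameters. They all have the same law, a contradiction.

So $r=\dim\Theta$. Since $\Psi$ is analytic and $\Theta$ is connected, its Jacobian determinant vanishes only on a null set $\mathcal Z_1$. Put
$$\mathcal Z=\Psi^{-1}\big(\Psi(\mathcal Z_0\cup\mathcal Z_1)\big).$$
The set $\Psi(\mathcal Z_0\cup\mathcal Z_1)$ is null because $\Psi$ is locally Lipschitz. Then $\mathcal Z$ is null because $\Psi$ is a local diffeomorphism outside $\mathcal Z_1$. If $\theta\notin\mathcal Z$ and $\theta'$ has the same law, both parameters are generic. Theorem 2.2 now proves assertion 1.

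For the other assertions, take $\theta$ satisfying **(G1)** and **(G2)** with $\pi=\mathrm{Id}$. Almost every $\theta$ does, by Lemma A.2 for a bounded cell. Suppose that $T\cdot\theta=\theta$. In normalized coordinates, $T$ is orthogonal and commutes with $A$. So $TR=R\,\mathrm{diag}(t)$ with $t_it_j(R^*R)_{ij}=(R^*R)_{ij}$, which gives $T=\pm\mathrm{Id}$. The map $T\mapsto T\cdot\theta$ thus identifies only $T$ and $-T$. Together with assertion 1, this proves assertions 2 and 3. $\square$

Let $\Theta_0\subset\Theta$ be compact with null boundary. Let $\hat\theta_n$ be a measurable minimizer over $\Theta_0$ of the contrast
$$\vartheta\mapsto|\hat m_n-m^{(n)}(\vartheta)|^2.$$

**Theorem 3.3.** *Let $d\ge2$, let $f$ satisfy **(B)**, and let $G$ be discrete. If $K$ is large enough, depending only on $f$ and $\Theta_0$, then for almost every $\theta\in\Theta_0$ the Jacobian matrix $H$ of $m$ at $\theta$ is injective, and there are random $T_n\in G$ such that*
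$$\sqrt{n\Delta_n}\,\big(T_n\cdot\hat\theta_n-\theta\big)\xrightarrow{d}\mathcal N\big(0,\ (H^*H)^{-1}H^*\,\Xi_\theta\,H(H^*H)^{-1}\big).$$
*If $G\subset\{\pm\mathrm{Id}\}$, this holds with $T_n=\mathrm{Id}$.*

*Proof.* The ring of germs of real-analytic functions along a closed cube is Noetherian [Fri67]. Cover $\Theta_0\times\Theta_0$ by finitely many closed cubes in $\Theta\times\Theta$. On each cube, finitely many of the functions $m_j(\theta)-m_j(\theta')$ generate the same ideal as all of them. So for large $K$, two points of $\Theta_0$ with the same value of $m$ have the same law. We also take $K$ so large that $m$ includes the components of $\Psi$.

Take $\theta\in\Theta_0$ outside the null set $\mathcal Z\cup G\cdot\partial\Theta_0$. By Theorem 3.2, the solutions of $m(\vartheta)=m(\theta)$ in $\Theta_0$ form the compact set $O=\Theta_0\cap G\cdot\theta$. Its points are interior to $\Theta_0$. They lie outside $\mathcal Z_1$, so the Jacobian of $m$ is injective at each of them. They are therefore isolated, and $O$ is finite.

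Since $\hat m_n\to m(\theta)$ in probability and $m^{(n)}\to m$ uniformly on $\Theta_0$, the distance from $\hat\theta_n$ to $O$ tends to $0$ in probability. For each point of $O$, fix an element of $G$ sending it to $\theta$. Let $T_n$ be the element attached to the point nearest to $\hat\theta_n$. Then $\tilde\theta_n=T_n\cdot\hat\theta_n\to\theta$ in probability.

With probability tending to one, $\hat\theta_n$ is interior to $\Theta_0$, hence a critical point of the contrast. The contrast is $G$-invariant on $\Theta$, so $\tilde\theta_n$ is critical too:
$$\nabla m^{(n)}(\tilde\theta_n)^*\big(\hat m_n-m^{(n)}(\tilde\theta_n)\big)=0.$$
By Taylor's formula, $m^{(n)}(\tilde\theta_n)-m^{(n)}(\theta)=(H+o_{\mathbb P}(1))(\tilde\theta_n-\theta)$. Hence
$$\tilde\theta_n-\theta=\big((H^*H)^{-1}H^*+o_{\mathbb P}(1)\big)\big(\hat m_n-m^{(n)}(\theta)\big),$$
and Theorem 3.1 concludes. $\square$

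**Remark 3.2.** The rate $\sqrt{n\Delta_n}$ is the optimal one for $A$ even when $X$ itself is observed [Gob02].

## 4 An exceptional parameter

The following example uses Clifford systems, which Ferus, Karcher and Münzner [FKM81] employed to construct non-congruent isoparametric hypersurfaces.

The real Clifford algebra with eight generators is the algebra of all real $16\times16$ matrices. So the latter is generated by anticommuting symmetric matrices $E_1,\dots,E_8$ with $E_i^2=\mathrm{Id}$. The matrix $E_9=E_1\cdots E_8$ is symmetric, anticommutes with the others, and satisfies $E_9^2=E_1\cdots E_9=\mathrm{Id}$. All nine have trace zero.

On $\mathbb R^{16}\times\mathbb R^{16}$, put
$$q_0(x,x')=|x|^2+|x'|^2,\qquad q_i(x,x')=x\cdot E_ix-x'\cdot E_ix'\quad(1\le i\le9).$$
Take the sets $\{q_i>1\}$, $0\le i\le9$, as the ten edge sets of a graph on five vertices. Assumption **(B)** holds, since $\{q_0\le1\}$ is a ball. For $a,b>0$, let $\theta_{a,b}$ be the parameter with $A=a\,\mathrm{Id}\oplus b\,\mathrm{Id}$ and $Q=2A$.

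**Proposition 4.1.** *For this graph, $G$ has four elements. If $a\ne b$, then $\theta_{a,b}$ and $\theta_{b,a}$ have the same law and lie in different orbits.*

*Proof.* By homogeneity, any $T\in G$ preserves the positive part of each $q_i$, hence the polynomial $q_i$ itself. So $T$ is orthogonal and commutes with each $E_i\oplus(-E_i)$. It commutes with their product $\mathrm{Id}\oplus(-\mathrm{Id})$, and is therefore block diagonal. Each block commutes with all matrices, so $G=\{\pm\mathrm{Id}\oplus\pm\mathrm{Id}\}$. This group fixes $\theta_{a,b}$.

Let $X^a$ be the stationary process in $\mathbb R^{16}$ with generator $-aN$. Put $h(x)=(x\cdot E_ix)_{1\le i\le9}$ and $r=|x|^2$. We have $\nabla h_i\cdot\nabla h_j=4r\delta_{ij}$, $\nabla h_i\cdot\nabla r=4h_i$ and $\nabla^2h_i=0$. So $-N$ acts on polynomials in $(h,r)$ as
$$4r\nabla_h^2+8\,h\cdot\nabla_h\partial_r+4r\partial_r^2+32\,\partial_r-2\,h\cdot\nabla_h-2r\partial_r .$$
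This operator does not increase degrees, and it commutes with $h\mapsto-h$. For the process started at $0$, all mixed moments of $(h,r)$ at several times are thus invariant under this sign change. Letting the times tend to infinity gives the same for $X^a$. These moments determine the law, because $(h,r)$ has exponential tails.

Hence $(h(X^a),|X^a|^2)$ and $(-h(X^a),|X^a|^2)$ have the same law as processes. Apply this to independent $X^a$ and $X^b$. We may then replace $h(X^a)-h(X^b)$ by $h(X^b)-h(X^a)$, keeping $q_0$, without changing the law. This exchanges $\theta_{a,b}$ and $\theta_{b,a}$. $\square$

## A Generic parameters

**Lemma A.1.** *Let $|S|>0$ and let $\rho_S$ be unbounded. The function $\bar b$ of (1.2) is finite, convex, even and $1$-Lipschitz. The set $Z=\{v:\bar b\text{ is bounded on }\mathbb Rv\}$ is a proper subspace. The function $\bar b$ is invariant under translations by $Z$, and its sublevel sets in $Z^\perp$ are compact. If $S$ is bounded, then $Z=\{0\}$.*

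*Proof.* The functions $b_k=\gamma(d_k)-d_k$ are $1$-Lipschitz and satisfy $|b_k(0)|\le\gamma(|x|)$. So $b$ is finite and $1$-Lipschitz. Also $d_k(0)\ge k-\rho_S(0)\to\infty$.

Fix a ball $B(0,r)$ and, for large $k$, put $\eta_k=1/(d_k(0)-r)$. If $\rho_S(y)>k$, then $x\mapsto\eta_k|x|^2/2-|x-y|$ is convex on the ball. Taking the supremum over $y$ shows that $b_k+\eta_k|x|^2/2$ is convex there. Since $\eta_k\to0$, both $b$ and $\bar b$ are convex.

Let $v_k$ be the direction of a point of the closure of $\{\rho_S>k\}$ nearest to $0$. Then $b_k(sv_k)=b_k(0)+s$ for $0\le s\le d_k(0)$. A limit point $v$ of $(v_k)$ satisfies $b(sv)\ge s-\gamma(|x|)$ for all $s\ge0$. So $Z\ne\mathbb R^d$.

Since $\bar b$ is convex and even, $Z$ is a subspace. For $v\in Z$, the convex function $s\mapsto\bar b(x+sv)$ is bounded, hence constant. An unbounded sublevel set in $Z^\perp$ would be closed, convex and symmetric, and so would contain a line through $0$. This is impossible.

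If $S$ is bounded, then $d_k(x)=(k-|x|)_++O(1)$ uniformly in $k$ and $x$. Hence $b(x)=|x|+O(1)$ and $Z=\{0\}$. $\square$

**Lemma A.2.** *If $f$ satisfies **(B)**, then almost every $\theta\in\Theta$ is generic.*

*Proof.* Use $(A,V)$ as smooth coordinates on $\Theta$. The normalized cell is $V^{-1/2}S$, so $\pi$ depends only on $V$.

This dependence is Borel. Indeed, $\rho_{V^{-1/2}S}(x)$ is continuous in $(V,x)$, and $d_k$ is an infimum over rational points. So $\bar b$ is Borel in $(V,x)$, as is the seminorm $b_\infty(y)=\lim_k\bar b(ky)/k$. The kernel of $b_\infty$ is $Z$, and therefore
$$|\pi x|=\lim_{k\to\infty}\ \inf_{y\in\mathbb Q^d}\big(|x-y|+k\,b_\infty(y)\big).$$
By Fubini's theorem, it suffices to fix $\pi\ne0$ and show that almost every real matrix $A$ satisfies **(G1)** and **(G2)**.

For $k\in\mathbb Z^d\setminus\{0\}$, the product of $\sum_ik_i\lambda_{\sigma(i)}$ over all permutations $\sigma$ is a non-zero polynomial in $A$. This gives **(G1)** almost everywhere.

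Next consider
$$\prod_{i,j}\mathrm{tr}\big(\mathrm{adj}(\lambda_i-A)\,\pi\,\mathrm{adj}(\lambda_j-A)^*\,\pi\big).$$
It is symmetric in the eigenvalues, hence a polynomial in $A$. When the spectrum is simple, its $(i,j)$ factor is a non-zero multiple of $(R^*\pi R)_{ij}(L^*\pi L)_{ij}$. Each entry of $R^*\pi R$ and of $L^*\pi L$ is a non-zero rational function of $R\in GL_d(\mathbb R)$: take all the columns of $R$, respectively $L$, close to one unit vector in the range of $\pi$. So the polynomial is not identically zero, which gives **(G2)** almost everywhere. $\square$

## B Distance to a measurable set from small-time asymptotics

We use the following consequence of the multivariate Remez inequality.

**Lemma B.1** ([BG73]). *There is a function $\omega$, depending only on $d$, with $\omega(\delta)\to1$ as $\delta\to0$, such that the following holds. If $B$ is a ball, $F\subset B$ satisfies $|F|\ge(1-\delta)|B|$, and $P$ is a real polynomial of degree at most $k$, then $\sup_B|P|\le\omega(\delta)^k\sup_F|P|$.*

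**Proposition B.1.** *Let $|S|>0$, $r>0$ and $h\in L^2(\gamma)$. Then $h=0$ a.e. on $\{\rho_S<r\}$ if and only if*
$$\limsup_{t\downarrow0}\ 4t\log\|\mathbb 1_Se^{-tN}h\|\le-r^2. \tag{B.1}$$

*Proof.* Put $h_t=e^{-tN}h$.

The "only if" part is the Davies-Gaffney estimate [Dav92]. With $\phi=-a\min(\rho_S,r)$ and $a>0$, integration by parts gives $\frac d{dt}\|e^\phi h_t\|^2\le2a^2\|e^\phi h_t\|^2$. Since $\phi=0$ a.e. on $S$, we get $\|\mathbb 1_Sh_t\|\le e^{a^2t-ar}\|h\|$. Take $a=r/2t$.

Conversely, assume (B.1). We may take $h$ real. Fix a density point $x_0$ of $S$ and radii $0<r_2<r_1<r$. Such balls $B(x_0,r_2)$ cover $\{\rho_S<r\}$, so it suffices to show that $h=0$ a.e. on $B(x_0,r_2)$.

*Step 1: decay on an open set.* With $\tau=(1-e^{-2t})/2$, Mehler's formula reads
$$h_t(x)=(4\pi\tau)^{-d/2}\int e^{-|e^{-t}x-y|^2/4\tau}\,h(y)\,dy .$$
So $h_t$ extends to an entire function, bounded for small $t$ by $e^{C/t}$ on the complex ball of radius $3$ around $x_0$. By Cauchy's estimates, it has a Taylor polynomial of degree at most $C_1/t$ that approximates it within $e^{-r^2/4t}$ on $B(x_0,1)$.

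Given $\delta>0$, choose $B=B(x_0,\epsilon)$ with $\epsilon\le1$ and $|S\cap B|>(1-\delta)|B|$. By (B.1) and Chebyshev's inequality, for small $t$ we have $|h_t|\le e^{-r_1^2/4t}$ on a subset of $B$ of measure at least $(1-\delta)|B|$. Lemma B.1, applied to the Taylor polynomial, gives
$$\sup_B|h_t|\le2\,\omega(\delta)^{C_1/t}e^{-r_1^2/4t}+e^{-r^2/4t}.$$
The constant $C_1$ does not depend on $\delta$. For $\delta$ small enough, the right side is thus $O(e^{-r_2^2/4t})$.

*Step 2: spherical means vanish.* Let $x\in B(x_0,\epsilon/2)$. For small $t$ we have $e^tx\in B$, and $1/\tau-1/t$ is bounded. Step 1, with $\zeta=1/4\tau$, gives
$$\int e^{-\zeta|x-y|^2}h(y)\,dy=O(e^{-\zeta r_2^2})\qquad(\zeta\to+\infty).$$
The part of this integral over $|x-y|\ge r_2$ obeys the same bound. Consider the entire function of exponential type
$$\zeta\mapsto\int_{|x-y|<r_2}e^{\zeta(r_2^2-|x-y|^2)}h(y)\,dy.$$
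It is bounded on the positive real axis and on $\{\mathrm{Re}\,\zeta\le0\}$. By the Phragmén-Lindelöf principle in the two remaining quadrants, it is bounded, hence constant. It tends to $0$ at $-\infty$, so it vanishes. By uniqueness of Laplace transforms,
$$\int g(|x-y|^2)h(y)\,dy=0$$
for all $x\in B(x_0,\epsilon/2)$ and all smooth $g$ vanishing on $[r_2^2,\infty)$.

*Step 3: conclusion.* Every such $g$ has a primitive of the same kind. Write the last identity for this primitive and differentiate in $x^j$. The result shows that the identity also holds with $y^jh(y)$ in place of $h(y)$. By induction, all moments of the compactly supported function $g(|x_0-\cdot|^2)h$ vanish. Hence $h=0$ a.e. on $B(x_0,r_2)$. $\square$

## C Proof of Theorem 2.1

View $L^2(\gamma)\oplus L^2(\gamma)$ as a space of functions on two disjoint copies of $\mathbb R^d$. Distances, gradients and reflections are taken within each copy.

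The sets $F$ with $\mathbb 1_F\in\mathcal M$ form a $\sigma$-field. Let $\mathcal D$ be the class of real functions measurable with respect to it. By hypothesis, each member of $\mathcal D$ has the same distribution under $\gamma$ on the two copies. We must find in $\mathcal D$ a function equal to $|\pi x|$ on the first copy and to $|\pi'x|$ on the second.

By the bicommutant theorem, a bounded operator belongs to $\mathcal M$ if it commutes with every unitary operator that commutes with $\mathcal M$. Below, $U$ denotes an arbitrary such unitary.

### C.1 A symmetric convex set

**Lemma C.1.** *If $\mathbb 1_F\in\mathcal D$ and $F$ is not null, then $\rho_F\in\mathcal D$.*

*Proof.* The set $F$ has positive measure in both copies. Since $U$ commutes with $\mathbb 1_Fe^{-tN}$, both $U$ and $U^{-1}$ preserve condition (B.1) for $F$. By Proposition B.1, they preserve the space of functions vanishing on $\{\rho_F<r\}$. So $U$ commutes with $\mathbb 1_{\rho_F\ge r}$ for every $r>0$. $\square$

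Let $y$ be the graph whose cell is fixed in **(B)**. Let $S$ be $f^{-1}(y)$ on the first copy and $f'^{-1}(y)$ on the second. By Lemma C.1, $\rho_S\in\mathcal D$. It is unbounded on the first copy, hence also on the second.

By Lemma C.1 again, $d_k\in\mathcal D$, and its mean is the same on both copies. So $b\in\mathcal D$. The operator $(-1)^N\in\mathcal M$ is the reflection $x\mapsto-x$, so $\bar b\in\mathcal D$.

Lemma A.1 applies on each copy and defines $\pi$ and $\pi'$. We write $\pi$ for both, and use the same convention for the objects below.

Let $K=\{\bar b\le c_0\}$, where $c_0$ exceeds $\bar b(0)$ on both copies. Then $K=\{x:\pi x\in K_0\}$, where $K_0$ is a compact, convex, symmetric neighbourhood of $0$ in the range of $\pi$. The distance $\rho$ to $K$ belongs to $\mathcal D$. Put
$$\nu=\nabla\rho,\qquad \psi(w)=\max_{k\in K_0}k\cdot w .$$
The vector $\nu$ vanishes a.e. on $K$. Outside $K$ it is a unit vector in the range of $\pi$.

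### C.2 The support function

Distances alone need not locate the center of $K$: shrinking a stadium, for instance, ends at a segment. To go further we use the Fourier transform $i^N$, which belongs to $\mathcal M$.

**Lemma C.2.** *The bounded function $\psi(\nu)$ belongs to $\mathcal D$.*

*Proof.* Multiplying by the square root of the Gaussian density identifies $L^2(\gamma)$ with $L^2(dx)$ and leaves multiplication operators unchanged. With $D=-2i\nabla$, we then have
$$4N=|D|^2+|x|^2-2d,\qquad i^Nx\,i^{-N}=D.$$
Thus $U$ commutes with $N$ and with $\rho(D)=i^N\rho\,i^{-N}$. It therefore preserves the quadratic form
$$\mathcal E(u)=4\|N^{1/2}u\|^2-\|\rho(D)u\|^2,\qquad u\in\mathrm{Dom}(N^{1/2}),$$
which is finite because $\rho(w)\le|w|$. Uniformly in $w$,
$$|w|^2-\rho(w)^2=|w-\pi w|^2+\max_{k\in K_0}\big(2k\cdot w-|k|^2\big)=|w-\pi w|^2+2\psi(w)+O(1).$$

Let $u_s=e^{is\rho/2}u$. It lies in $\mathrm{Dom}(N^{1/2})$, and $Du_s=e^{is\rho/2}(s\nu u+Du)$. Since $\pi\nu=\nu$, the norms $\|(D-\pi D)u_s\|$ and $\|xu_s\|$ do not depend on $s$. By homogeneity of $\psi$,
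$$\mathcal E(u_s)=2s\,\langle u_s,\psi(D/s)u_s\rangle+O(1)\qquad(s\to+\infty).$$

On each copy, the spectral measure of $D/s$ in the state $u_s$ has Fourier transform
$$\langle u_s,e^{iw\cdot D/s}u_s\rangle=\int e^{is(\rho(x+2w/s)-\rho(x))/2}\,u(x+2w/s)\,\overline{u(x)}\,dx.$$
By continuity of translations in $L^2$ and dominated convergence, this tends to $\int e^{iw\cdot\nu}|u|^2dx$. The spectral measures therefore converge weakly to the image of $|u|^2dx$ under $\nu$. Their second moments $\|Du_s\|^2/s^2$ are bounded, and $\psi$ is continuous with linear growth. Hence
$$\lim_{s\to\infty}\frac{\mathcal E(u_s)}{2s}=\langle u,\psi(\nu)u\rangle .$$

Since $\rho\in\mathcal D$, we have $(Uu)_s=Uu_s$. The limit is thus the same for $u$ and $Uu$. By density and polarization, $U$ commutes with $\psi(\nu)$. So $\psi(\nu)$ and its spectral projections belong to $\mathcal M$. $\square$

### C.3 The Euclidean norm

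By Lemma C.2, the non-negative function $\sigma=\rho+\psi(\nu)$ belongs to $\mathcal D$.

For $x\notin K$, write $\pi x=k+\rho\nu$, where $k$ is the point of $K_0$ nearest to $\pi x$. Then $\psi(\nu)=k\cdot\nu$, so
$$|\pi x|^2-\sigma^2=|k|^2-(k\cdot\nu)^2 .$$
On $K$ we have $\sigma=0$ a.e. Therefore $0\le|\pi x|^2-\sigma^2\le c_1$ a.e., where $c_1=\max_{K_0}|k|^2$. Up to null sets,
$$\{|\pi x|>\sqrt{j^2+c_1}\}\subset\{\sigma>j\}\subset\{|\pi x|>j\},\qquad j\in\mathbb N.$$
It follows that
$$j-\rho_{\{\sigma>j\}}(x)\longrightarrow|\pi x|\qquad(j\to\infty)$$
on both copies. By Lemma C.1 the left side belongs to $\mathcal D$, and so does its limit. This proves Theorem 2.1. $\square$
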